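\documentclass[a4paper]{article}
\usepackage[margin=3cm]{geometry}
\usepackage[authoryear]{natbib}
\usepackage{amsmath,amssymb,amsthm,booktabs,enumitem,mdframed,hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{prop}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{remark}[theorem]{Remark}

\newcommand{\X}{\mathbb X}
\newcommand{\Sph}{\mathbb S}
\newcommand{\E}{\mathsf E}
\newcommand{\Prob}{\mathsf P}
\newcommand{\D}{\mathcal D}
\newcommand{\eps}{\varepsilon}
\newcommand{\step}[2]{\par\medskip\noindent\textbf{Step #1: #2.}}

\title{Sharp concentration of Lebesgue constants\\ for randomized regression}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Least squares regression in a model space of dimension $m$ is stable in $L^2$
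with $O(m\log m)$ suitably drawn random points. The known concentration bounds
for its Lebesgue constant can require almost $m^2$ points. We prove a
concentration theorem that uses the decay of the reproducing kernel. Without
decay it reproduces the bound of Benning up to an absolute constant.

For trigonometric, Chebyshev and spherical polynomials, we show that the
Lebesgue constants of regression and of $L^2$-projection agree up to a relative
error $O(\sqrt{m\log m/n})$, where $n$ is the number of points. On the circle and
on every sphere we determine this error asymptotically, including its constant.
\end{abstract}

\setcounter{tocdepth}{2}
\tableofcontents

\section*{Introduction}

The uniform approximation error of a regression is at most $1+\Lambda_n$ times
the best approximation error, where $\Lambda_n$ is its Lebesgue constant. For $n$
random points, $\Lambda_n$ should be close to the Lebesgue constant $\Lambda$ of
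the $L^2$-projection. \citet[Sec.~4.2.1]{B} made this quantitative. Let $m$ be the
model dimension, $k$ the weighted leverage function and $N=\sup k^2\ge m$. If
$n\gtrsim N\ln(2m/\delta)$, then with probability at least $1-\delta$
\begin{equation}\label{eq:old}
 |\Lambda_n-\Lambda|\lesssim \sqrt{\frac{N\ln(2m/\delta)}{n}}\cdot\sqrt N .
\end{equation}
At a fixed point $x$, the Lebesgue functions satisfy the same bound with last
factor $k(x)$. The first factor in \eqref{eq:old} is the accuracy of the Gram
matrix \citep{CDL}. The second comes from applying Cauchy--Schwarz on the whole
domain, and it can be far larger than $\Lambda$.

\paragraph*{Contributions.}
\begin{itemize}[nosep]
\item We replace the second factor by a smaller, \emph{localized} leverage
(Thm.~\ref{thm:main}). The resulting bound on the Lebesgue function holds at all
points simultaneously.
\item We deduce relative error bounds for the classical model spaces
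(Sec.~\ref{sec:examples}). The table lists the sample sizes which guarantee
$\Lambda_n/\Lambda\to1$ in probability.
\item We show that the new rate is exact on every sphere (Thm.~\ref{thm:exact}).
For trigonometric polynomials and $m\ln m\ll n\le m^{O(1)}$, the result is
\[
 \Lambda_n/\Lambda=1+(1+o_{\Prob}(1))\sqrt{m\ln m/n}.
\]
\end{itemize}
\begin{center}
\begin{tabular}{llll}
\toprule
Model space & Order of $\Lambda$ & By \eqref{eq:old}: $n\gg$ & Here: $n\gg$\\
\midrule
Trigonometric, Chebyshev & $\ln m$ & $m^2/\ln m$ & $m\ln m$\\
Their $d$-fold tensor products & $\ln^d m$ & $m^2/\ln^{2d-1}m$ & $m\ln^dm$\\
Polynomials on $\Sph^q$, $q\ge2$ & $m^{(q-1)/(2q)}$ & $m^{1+1/q}\ln m$ & $m\ln m$\\
\bottomrule
\end{tabular}
\end{center}

\paragraph*{Related work.}
Besides \eqref{eq:old}, the closest result is that of \citet[Prop.~9]{MS}. It
covers a family of regularized estimators and has the order of \eqref{eq:old}
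with one more logarithm. Their Proposition~4 shows that a change of density of
relative size $o(1/\Lambda)$ is harmless. Our results allow a Gram matrix error
of size $o(1)$, even when $\Lambda$ grows polynomially.

Bounded Lebesgue constants under random design are known for splines
\citep{Huang} and for compactly supported wavelets \citep{CC}. Those spaces have
local bases, whereas the kernels in our examples decay slowly. \citet{TV} obtain
Lebesgue constants of optimal order on spheres under conditions on deterministic
nodes that carry an exact quadrature rule.

Several ideas in the proofs are borrowed. Following an inverse matrix along a
martingale up to a stopping time is a method from random matrix theory
\citep[e.g.][]{SW,HK}. Preservation of off-diagonal decay under inversion is the
theme of \citet{Jaffard}, and $L^2$-norms on dyadic shells are used by
\citet{AH}. Lemma~\ref{lem:L1} is a variant of the $L^1$-discretization of
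\citet{Tal}; see \citet{DK} for recent results of that type.

\paragraph*{Reader's guide.}
Section~\ref{sec:setting} fixes the notation. Section~\ref{sec:bounds} states the
general theorem, and Section~\ref{sec:examples} treats specific model spaces. All
proofs are in Appendix~\ref{sec:proofs}.

\section{Randomized regression}\label{sec:setting}

Let $\nu$ be a probability measure on $\X$. We write $\|\cdot\|_p$ for the
$L^p(\nu)$-norm and $\|\cdot\|$ for Hilbert space norms and their operator norms.
The model space $\Phi$ is an $m$-dimensional space of bounded measurable
functions, real or complex, on which $\|\cdot\|_2$ is a norm. Let $P$ be the
orthogonal projection onto $\Phi$. The reproducing kernel $K_x\in\Phi$ is defined
by $\langle f,K_x\rangle=Pf(x)$. Put
\[
 k(x)=\|K_x\|_2,\qquad N=\sup_{x\in\X}k(x)^2 .
\]
Then $\int k^2d\nu=m$ and $|K_x(y)|\le N$.

Let $x_1,\dots,x_n$ be independent with law $\nu$, and let $\nu_n$ be their
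empirical measure. With $\Pi_zf=\langle f,K_z\rangle K_z$ we have
$\int\Pi_z\,\nu(dz)=P$, and the Gram operator is $G=\frac1n\sum_i\Pi_{x_i}$.
Inverses are taken on $\Phi$ and extended by zero to $\Phi^\perp$. If $G$ is
invertible, the least squares fit of $f$ is
\[
 P_nf(x)=\int f\,\overline{\hat K_x}\,d\nu_n,\qquad \hat K_x=G^{-1}K_x .
\]

\begin{definition}[Lebesgue functions and constants]
We set
\[
 \lambda(x)=\|K_x\|_1,\quad \lambda_n(x)=\int|\hat K_x|\,d\nu_n,\qquad
 \Lambda=\sup_x\lambda(x),\quad \Lambda_n=\sup_x\lambda_n(x).
\]
\end{definition}

\begin{remark}[Weights]
\citet{B} uses a weight $w$, the measure $\mu=w^2\nu$ and regression weights
$w^2(x_i)$. As observed there, replacing $\Phi$ by $w\Phi$ reduces this to the
setting above. Then $\lambda_n$ and $\lambda$ are the weighted Lebesgue functions
of regression and of $L^2(\mu)$-projection, and $k$ is the weighted leverage. So
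Theorem~\ref{thm:main} covers the weighted case.
\end{remark}

\section{Concentration toward the \texorpdfstring{$L^2$}{L2}-projection}
\label{sec:bounds}

Let $\rho\colon\X\times\X\to[1,R]$ be measurable and symmetric, and let it satisfy
the triangle inequality. For polynomials of degree $M$ the natural choice is
$\rho=1+M\operatorname{dist}$. Let $B_{x,r}$ be multiplication by the indicator
of the ball $\{\rho(x,\cdot)<r\}$, and let $F_{x,r}=I-B_{x,r}$ keep the far
points. Write $\D=\{1,2,4,\dots\}\cap[1,R]$.

\begin{definition}[Localization]\label{def:loc}
The model is \emph{localized} with parameters $\gamma>0$, $C_0\ge1$ and
$J\in\mathbb N$ if
\begin{enumerate}[label=(L\arabic*),noitemsep]
\item $\|F_{x,r}K_x\|_2\le C_0\sqrt N\,r^{-\gamma}$ for all $x$ and $r\ge1$,
\item $\|F_{x,r}PB_{x,s}\|\le C_0(s/r)^\gamma$ for all $x$ and $r,s\ge1$,
\item there is a set $Z$ of $J$ points such that every $x$ has some $x'\in Z$
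with $\rho(x,x')\le2$ and $\|K_x-K_{x'}\|_2\le2\sqrt N R^{-\gamma}$.
\end{enumerate}
Its \emph{localized leverage function} is
\[
 k_\rho(x)=\min\Bigl\{k(x),\
 \sqrt N\sum_{r\in\D}r^{-\gamma}\,\nu\{\rho(x,\cdot)<2r\}^{1/2}\Bigr\}.
\]
\end{definition}

The sum arises from applying Cauchy--Schwarz separately on each shell
$\{r\le\rho(x,\cdot)<2r\}$. In particular $\lambda\le C_0k_\rho$.

\begin{mdframed}
\begin{theorem}[Localized concentration]\label{thm:main}
There are $c,C>0$, depending only on $\gamma$ and $C_0$, with the following
property. Let the model be localized, let $\delta\in(0,1)$ and assume
\[
 \eps:=\sqrt{\frac{N\ln(8mJR/\delta)}n}\le c .
\]
Then with probability at least $1-\delta$, $G$ is invertible and the following
hold for all $x\in\X$ and $r\ge1$.
\begin{enumerate}[label=(\roman*)]
\item \textbf{Lebesgue function and constant.}
\[
 |\lambda_n(x)-\lambda(x)|\le C\eps\,k_\rho(x),\qquad
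 |\Lambda_n-\Lambda|\le C\eps\sup_y k_\rho(y).
\]
\item \textbf{Kernel decay.}
$\|F_{x,r}(\hat K_x-K_x)\|_2\le C\eps\sqrt N\,r^{-\gamma}$.
\item \textbf{Linearization.}
$\|F_{x,r}(\hat K_x-K_x+(G-P)K_x)\|_2\le C\eps^2\sqrt N\,r^{-\gamma}$.
\end{enumerate}
\end{theorem}
\end{mdframed}

\begin{remark}[Comparison with \eqref{eq:old}]
Every model is localized for $\rho\equiv1$, with $R=J=C_0=\gamma=1$ and
$k_\rho=k$. So the theorem contains \eqref{eq:old} and its pointwise version up
to an absolute constant. A better rate requires a nontrivial $\rho$. Unlike
\citet{B}, we do not track numerical constants.
\end{remark}

\begin{remark}[Why $N\log m$ points can suffice]
The proof inserts the points one at a time. The inverse Gram operator then moves
by a martingale and a drift. The martingale is governed by the \emph{square} of
the kernel and has size $\eps$. The drift loses a factor $|\D|\approx\ln R$, one
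unit for each shell. But it is a second order term, so its size is only
$N\ln(eR)/n\le\eps^2$.
\end{remark}

\section{Examples}\label{sec:examples}

\subsection{Spheres and compact manifolds}

\begin{corollary}[Laplace eigenfunctions]\label{cor:manifold}
Let $\X$ be a smooth, compact, connected Riemannian manifold of dimension $q$
without boundary, and let $\nu$ be its normalized volume. Let $\Phi$ be spanned by
the eigenfunctions of $\sqrt{-\Delta}$ with eigenvalue at most $M\ge2$. There are
$c,C>0$, depending only on $\X$, such that if
$\eps=\sqrt{m\ln(2m/\delta)/n}\le c$, then with probability at least $1-\delta$
\[
 \sup_x|\lambda_n(x)-\lambda(x)|\le C\eps
 \begin{cases}\ln M& q=1,\\ M^{(q-1)/2}& q\ge2.\end{cases}
\]
In particular, $|\Lambda_n/\Lambda-1|\le C\eps$ for polynomials on the sphere
$\Sph^q\subset\mathbb R^{q+1}$.
\end{corollary}

On the sphere, $P$ has the smallest Lebesgue constant of all projections onto the
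polynomials of a given degree \citep[Thm.~6.4]{Reimer}. Ordinary least squares on
$n\gg m\ln m$ uniform points is therefore asymptotically a minimal projection.
The next theorem gives its exact excess.

\begin{mdframed}
\begin{theorem}[Exact rate on spheres]\label{thm:exact}
Fix $q\ge1$. Let $\Phi$ be the polynomials of degree at most $M$ on $\Sph^q$, and
let $\nu$ be uniform. If $M\to\infty$, $n/(m\ln m)\to\infty$ and
$\ln n=O(\ln m)$, then
\[
 \sqrt{\frac n{m\ln m}}\Bigl(\frac{\Lambda_n}\Lambda-1\Bigr)\to\sqrt{2\kappa_q}
 \quad\text{in probability},\qquad
 \kappa_q=\E\frac{\operatorname{vol}(\mathbb B\cap(\mathbb B+v_1+v_2))}
 {\operatorname{vol}(\mathbb B)} .
\]
Here $\mathbb B$ is the unit ball of $\mathbb R^q$, and $v_1,v_2$ are independent
uniform unit vectors in $\mathbb R^q$.
\end{theorem}
\end{mdframed}

The first values are $\kappa_1=\frac12$, $\kappa_2=\frac12-\frac2{\pi^2}$ and
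$\kappa_3=\frac15$.

\begin{remark}[Additive error on the circle]
For trigonometric polynomials $\Lambda\sim\frac4{\pi^2}\ln m$, so
\[
 \Lambda_n-\Lambda=\bigl(\tfrac4{\pi^2}+o_{\Prob}(1)\bigr)\sqrt{m\ln^3m/n}.
\]
In the range of the theorem, this is bounded in probability if and only if
$n\gtrsim m\ln^3m$. The bound \eqref{eq:old} needs $n\gtrsim m^2\ln m$ for the same
conclusion.
\end{remark}

\subsection{Fourier and Chebyshev regression}

\begin{theorem}[Tensor products]\label{thm:tensor}
Let $\Phi$ consist of the polynomials of degree at most $M\ge1$ in each of $d$
variables. They may be trigonometric, with $\nu$ uniform on the torus, or
algebraic, with $\nu$ the product Chebyshev measure on $[-1,1]^d$. There are
$c,C>0$, depending only on $d$, such that if
\[
 \eta:=\sqrt{\frac{m\ln(2m/\delta)}n}+\frac{m\ln^dm}n\le c,
\]
then $\sup_x|\lambda_n(x)-\lambda(x)|\le C\eta\Lambda$ with probability at least
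$1-\delta$.
\end{theorem}

For $d=1$ the first term of $\eta$ dominates. For $d\ge2$ we do not know whether
the second term is needed.

\appendix
\section{Proofs}\label{sec:proofs}

Constants $c,C$ may change from line to line. They depend only on the parameters
allowed in the statement being proved.

\subsection{Discretization of the \texorpdfstring{$L^1$}{L1}-norm}

Write $\xi(f)=\int f\,d(\nu_n-\nu)$.

\begin{lemma}[Shifted $L^1$-discretization]\label{lem:L1}
Fix a bounded measurable $g$ and $a>0$. Let $p=\ln(8m/\delta)$ and $n\ge Np$. With
probability at least $1-\delta$,
\[
 S:=\sup_{h\in\Phi,\ \|h\|_1\le a}\bigl|\xi(|g+h|-|g|)\bigr|\le Ca\sqrt{Np/n},
\]
where $C$ is absolute.
\end{lemma}

\begin{proof}
By scaling, let $a=1$. Let $\sigma_i$ be independent random signs. In the real
case, symmetrization and the contraction principle \citep[Thm.~4.12]{LT} give
\[
 \E S^p\le C^p\,\E\sup_h\Bigl|\frac1n\sum_i\sigma_ih(x_i)\Bigr|^p .
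\]
In the complex case, write
$|z|=\frac14\int_0^{2\pi}|\operatorname{Re}(e^{it}z)|\,dt$ and apply the same
argument for each $t$. Minkowski's inequality then gives the same bound.

Put $V(y)=\frac1n\sum_i\sigma_iK_y(x_i)$. By the reproducing property, the average
above equals $\int hV\,d\nu$. Since $\|h\|_1\le1$ implies $\|h\|_\infty\le N$,
H\"older's inequality bounds its modulus by $N^{1/p}\|V\|_p$.

For independent centered $X_i$ and $p\ge2$, Rosenthal's inequality
\citep[Thm.~4.1]{Pin} states that
$\E|\sum X_i|^p\le C^p[(p\sum\E|X_i|^2)^{p/2}+p^p\sum\E|X_i|^p]$. Hence
\[
 \E|V(y)|^p\le C^p\Bigl[\Bigl(\frac{pk(y)^2}n\Bigr)^{p/2}
 +\frac{p^pN^{p-2}k(y)^2}{n^{p-1}}\Bigr]
 \le (3C)^p\,\frac{k(y)^2}N\Bigl(\frac{Np}n\Bigr)^{p/2}.
\]
Integrating in $y$ gives $\E S^p\le m(C\sqrt{Np/n})^p$. Markov's inequality and
$me^{-p}\le\delta$ finish the proof.
\end{proof}

Take $g=0$ and apply the lemma to multiples of $\hat K_x$. On its event, if $G$ is
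invertible, we get for all $x$
\begin{equation}\label{eq:transfer}
 |\lambda_n(x)-\lambda(x)|\le C\|\hat K_x-K_x\|_1
 +C\sqrt{N\ln(8m/\delta)/n}\;\lambda(x).
\end{equation}

\subsection{A martingale bound on the inverse Gram operator}

A \emph{test} is a pair $(U,V)$ of bounded operators, where $V$ maps a Hilbert
space into $L^2(\nu)$ and $U$ maps $L^2(\nu)$ into a Hilbert space. Let
$\mathcal T$ be a finite set of tests containing $(I,I)$. For operators with
$A=PAP$ define
\[
 \|A\|_*=\max_{(U,V)\in\mathcal T}\|UAV\| .
\]
Call $A$ \emph{admissible} if it is self-adjoint and $\|A\|_*\le1$. We identify a
function $g$ with its multiplication operator, so that
$\int g(z)A\Pi_zA'\,\nu(dz)=AgA'$.

\begin{prop}[Inverse Gram concentration]\label{prop:flow}
Let $C_1,b\ge1$ and $\|P\|_*\le C_1$. Assume that for all tests and all admissible
$A,A'$, the operators $Y_z=UA\Pi_zA'V$ satisfy
\begin{enumerate}[label=(\alph*),noitemsep]
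\item $\|Y_z\|\le C_1N$ for all $z$,
\item $\|\int Y_z^*Y_z\,\nu(dz)\|\le C_1N$ and $\|\int Y_zY_z^*\,\nu(dz)\|\le C_1N$,
\item $\|UAgA'V\|\le b$ for all measurable $g\colon\X\to[-1,1]$.
\end{enumerate}
Put $\eps=\sqrt{N\ln(8m|\mathcal T|/\delta)/n}$. There are $c,C>0$, depending only
on $C_1$, such that if $\eps+Nb/n\le c$, then with probability at least $1-\delta$
the operator $G$ is invertible and
\[
 \|G^{-1}-P\|_*\le C\Bigl(\eps+\frac{Nb}n\Bigr),\qquad
 \|G^{-1}+G-2P\|_*\le C\Bigl(\eps^2+\frac{Nb}n\Bigr).
\]
\end{prop}

The test $(I,I)$ always satisfies (a)--(c), because $\|A\|,\|A'\|\le1$,
$\|K_z\|_2^2\le N$ and $\int\Pi_z\,\nu(dz)=P$.

\begin{proof}
By Cauchy--Schwarz, (b) implies (c) with $b=\sqrt{C_1N}$. So we may assume
$b^2\le C_1N$. Taking $g=1$ in (c) shows
$\|AA'\|_*\le b\|A\|_*\|A'\|_*$ for self-adjoint $A,A'$.

\step1{A martingale estimate}
Let $A_t,A_t'$ be admissible and let $|g_t|\le1$, all determined by
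$x_1,\dots,x_{t-1}$. We claim that with probability at least $1-\delta/4$
\begin{equation}\label{eq:freedman}
 \max_{t\le n}\Bigl\|\frac1n\sum_{s\le t}
 \bigl(g_s(x_s)A_s\Pi_{x_s}A_s'-A_sg_sA_s'\bigr)\Bigr\|_*\le C\eps .
\end{equation}
Under a fixed test this is a martingale of matrices with at most $m$ rows and
columns. By (a), its increments have norm at most $\beta=2C_1N/n$. By (b), both
predictable quadratic variations have norm at most $v=C_1N/n$. The matrix Freedman
inequality \citep[Cor.~1.3]{Tropp} says that such a martingale ever reaches norm
$u$ with probability at most $2m\exp(-\frac{u^2/2}{v+\beta u/3})$. Taking
$u=C\eps$ and a union bound over $\mathcal T$ proves \eqref{eq:freedman}.

\step2{Inserting one point}
Define
\[
 G_t=P+\frac1n\sum_{s\le t}(\Pi_{x_s}-P),\qquad Q_t=G_t^{-1},
\]
so that $G_0=P$ and $G_n=G$. Let $\eta=C_2(\eps+Nb/n)$. We choose the large
constant $C_2$ below, and then $c$ so small that $\eta\le\frac14$. The constants
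$C$ in this step and in \eqref{eq:boot} do not depend on $C_2$. Let $\tau$ be the
first $t\le n$ for which $G_t$ is singular or $\|Q_t-P\|_*>\eta$. If there is
none, let $\tau=\infty$.

Fix $1\le t\le\min(\tau,n)$ and write $Q=Q_{t-1}$. Then $\|Q\|_*\le C_1+1$, so
\[
 S:=(G_{t-1}-P/n)^{-1}=\sum_{j\ge0}n^{-j}Q^{j+1}
\]
exists and satisfies $\|S-Q\|_*\le Cb/n\le\eta$. Thus
$\|S-P\|_*\le2\eta\le\frac12$. In particular $S$ is positive on $\Phi$, and
\[
 g(z):=\bigl(1+\langle SK_z,K_z\rangle/n\bigr)^{-1}\in[1-2N/n,\,1].
\]
Both $S$ and $g$ are determined by $x_1,\dots,x_{t-1}$. By the Sherman--Morrison
formula, $G_t$ is invertible and $Q_t=S-\frac1ng(x_t)S\Pi_{x_t}S$. Moreover
$S-Q=\frac1nQS=\frac1nS^2-\frac1{n^2}QS^2$. Together these identities give
\begin{equation}\label{eq:increment}
 (Q_t+G_t)-(Q_{t-1}+G_{t-1})
 =-\frac1n\Bigl(W_t(x_t)-\int W_t\,d\nu\Bigr)+D_t,
\end{equation}
where
\begin{align*}
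 W_t(z)&=g(z)S\Pi_zS-\Pi_z\\
 &=g(z)(S-P)\Pi_zS+g(z)P\Pi_z(S-P)-(1-g(z))P\Pi_zP,\\
 D_t&=\tfrac1nS(1-g)S-\tfrac1{n^2}QS^2 .
\end{align*}
By (c), $\|D_t\|_*\le C(Nb+b^2)/n^2\le CNb/n^2$.

\step3{The process is not stopped}
Set $W_t=0$ for $t>\tau$. Each of the three terms of $W_t$, divided by $C\eta$, has
the form used in Step~1. Apply \eqref{eq:freedman} to these three terms and to
$P\Pi_zP$, and sum \eqref{eq:increment}. With probability at least $1-\delta$, for
all $t\le\min(\tau,n)$,
\begin{equation}\label{eq:boot}
 \|G_t-P\|_*\le C\eps,\qquad \|Q_t+G_t-2P\|_*\le C\eta\eps+CNb/n .
\end{equation}
Choose $C_2\ge2C$, and $c$ such that $C\eps\le\frac12$. Then \eqref{eq:boot} gives
$\|Q_t-P\|_*\le\eta$ for all these $t$, which forces $\tau=\infty$. Taking $t=n$
proves both claims.
\end{proof}

\subsection{Proof of Theorem \ref{thm:main}: Localized concentration}

Put $\ell=\ln(eR)$ and $\omega(s)=\sqrt\ell+s^\gamma$. Since $|\D|\le C\ell$,
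\begin{equation}\label{eq:sums}
 \sum_{u\in\D}u^{-\gamma}\omega(2u)\le C\ell,\qquad
 \sum_{u\in\D}u^{-2\gamma}\omega(2u)^2\le C\ell .
\end{equation}

\step1{Choice of the tests}
A \emph{source at $x$} is an operator $V$ of one of two kinds:
\begin{itemize}[nosep]
\item the point source, which maps a scalar $a$ to $aK_x/\sqrt N$;
\item a ball source $B_{x,s}/\omega(s)$ with $s\ge1$.
\end{itemize}
In both cases $\|V\|\le1$. Let $\mathcal T$ consist of $(I,I)$ and the pairs
$(r^\gamma F_{x,r},V)$ with $x\in Z$, $r\in\D$ and $V$ a source at $x$. For ball
sources we only include powers of two $s\le6R$. Then $|\mathcal T|\le CJR^2$, and
$\|P\|_*\le C_0$ by (L1) and (L2).

These tests control all the others. Namely, for every $x\in\X$, $r>0$ and source
$V$ at $x$,
\begin{equation}\label{eq:all}
 \|F_{x,r}AV\|\le Cr^{-\gamma}\|A\|_* .
\end{equation}
If $r>R$, the left side is zero. If $r\le8$, or if $V$ is a ball source with $s>r$,
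use $\|A\|\le\|A\|_*$. Otherwise take $x'$ from (L3), and powers of two
$r'\in(r/4,r/2]$ and $s'\in[3s,6s)$. The triangle inequality gives
$F_{x,r}\le F_{x',r'}$ and $B_{x,s}\le B_{x',s'}$, which settles ball sources. For
the point source, replacing $K_x$ by $K_{x'}$ costs at most
$2R^{-\gamma}\|A\|$. This proves \eqref{eq:all}.

\step2{Conditions (a) and (c)}
Fix admissible $A,A'$ and a test $(r^\gamma F_{x,r},V)$. Abbreviate $F_u=F_{x,u}$
and $B_u=B_{x,u}$, and put
\[
 t(z)=\rho(x,z),\qquad \alpha(z)=r^\gamma\|F_rAK_z\|_2,\qquad
 \beta(z)=\|V^*A'K_z\| .
\]
The operator $Y_z$ has rank at most one and norm $\alpha(z)\beta(z)$. If $t<r/2$,
then $F_r\le F_{z,r/2}$. So \eqref{eq:all} for the point source at $z$ gives
\begin{equation}\label{eq:alpha}
 \alpha\le C\sqrt N\ \text{ on }\{t<r/2\},\qquad
 \alpha\le\sqrt N\,r^\gamma\ \text{ everywhere}.
\end{equation}
Next, split $K_z=F_{t/2}K_z+B_{t/2}K_z$ and note that $B_{t/2}\le F_{z,t/2}$. By
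\eqref{eq:all} for $A'$ and for $P$,
\[
 \beta(z)\le\|F_{t/2}A'V\|\sqrt N+\|F_{z,t/2}K_z\|_2\le C\sqrt N\,t^{-\gamma}.
\]
Since $t\ge1$, we get $\alpha\beta\le CN$, which is (a).

For (c), split $g$ over the shells $\{u\le t<2u\}$ with $u\in\D$. By
\eqref{eq:all} and \eqref{eq:sums},
\[
 r^\gamma\|F_rAgA'V\|\le\sum_{u\in\D}r^\gamma\|F_rAB_{2u}\|\,\|F_uA'V\|
 \le C\sum_{u\in\D}\omega(2u)u^{-\gamma}\le C\ell .
\]

\step3{Condition (b)}
The reproducing property gives
\[
 \Bigl\|\int Y_z^*Y_z\,\nu(dz)\Bigr\|=\|\alpha A'V\|^2,\qquad
 \Bigl\|\int Y_zY_z^*\,\nu(dz)\Bigr\|=r^{2\gamma}\|\beta AF_r\|^2 .
\]
By \eqref{eq:alpha} and \eqref{eq:all},
$\|\alpha A'V\|\le C\sqrt N+\sqrt Nr^\gamma\|F_{r/2}A'V\|\le C\sqrt N$. This bounds
the first integral. For the point source, the first integral is the trace of the
second, so both are bounded.

Now let $V=B_s/\omega(s)$. Then $\omega(s)\beta\le\sqrt N$ everywhere. If
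$t\ge2s$, then $B_s\le F_{z,t/2}$, and so $\omega(s)\beta\le C\sqrt Nt^{-\gamma}$.
Split $\X$ into $\{t<2s\}$ and the remaining parts of the shells. The adjoint of
\eqref{eq:all} reads $r^\gamma\|B_uAF_r\|\le C\omega(u)$, whence
\[
 r^{2\gamma}\|\beta AF_r\|^2\le\frac{CN}{\omega(s)^2}
 \Bigl(\omega(2s)^2+\sum_{u\in\D}u^{-2\gamma}\omega(2u)^2\Bigr)\le CN .
\]
The last step uses \eqref{eq:sums} and $\omega(s)^2\ge\ell$.

\step4{Conclusion}
Apply Proposition~\ref{prop:flow} with $b=C\ell$ and failure probability
$\delta/2$. With $\eps$ as in the theorem, $Nb/n\le C\eps^2$. Therefore
\[
 \|G^{-1}-P\|_*\le C\eps,\qquad\|G^{-1}+G-2P\|_*\le C\eps^2 .
\]
By \eqref{eq:all} for point sources, this proves (ii) and (iii). It also gives
$\|\hat K_x-K_x\|_2\le C\eps k(x)$. This bound, together with (ii) and
Cauchy--Schwarz on each shell, yields $\|\hat K_x-K_x\|_1\le C\eps k_\rho(x)$. Now
(i) follows from \eqref{eq:transfer}, with failure probability $\delta/2$, and from
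$\lambda\le C_0k_\rho$. \qed

\subsection{Proof of Corollary \ref{cor:manifold}: Laplace eigenfunctions}
\label{sec:manifold}

Let $\chi_j$ be the spectral projection of $\sqrt{-\Delta}$ for $[j,j+1)$. By
\citet{Hor}, its kernel satisfies $\chi_j(x,x)\le C(1+j)^{q-1}$, and
$m\asymp N\asymp M^q$. We also need the following estimate. It is known for
eigenfunctions \citep{Sogge}, and we give a standard multiplier proof for the
range of $\chi_j$.

\begin{lemma}[Mass in small balls]\label{lem:ball}
If $u=\chi_ju$ and $\|u\|_2=1$, then $\int_{O_\sigma}|u|^2d\nu\le C\sigma$ for every
geodesic ball $O_\sigma$ of radius $\sigma$.
\end{lemma}

\begin{proof}
We may take $u$ real. Fix the center and let $d$ be the distance to it. Put
$\Theta=\sup_\sigma\sigma^{-1}\int_{O_\sigma}u^2<\infty$, $L=j+1$ and
$f=(\Delta+L^2)u$. Then $\|f\|_2\le2L$ and $\|\nabla u\|_2\le L$.

Fix a small $\sigma_0$ depending on $\X$, and let $T\ge1$. Since $u^2\le CL^{q-1}$,
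radii $\sigma\le T/L$ contribute at most $CT^{q-1}$ to $\Theta$. Radii
$\sigma\ge\sigma_0$ contribute at most $1/\sigma_0$.

For any other $\sigma$, let $\phi$ be $\sqrt{\sigma^2+d^2}$ times a smooth cutoff
that equals one on $O_{2\sigma_0}$ and is supported in $O_{3\sigma_0}$. Normal
coordinates show that $|\nabla^i\phi|\le C(\sigma+d)^{1-i}$ for $i\le4$, and that
$\operatorname{Hess}\phi\ge c\sigma^{-1}\mathbf 1_{O_{2\sigma}}-C$. Integration by
parts gives
\[
 2\int\operatorname{Hess}\phi(\nabla u,\nabla u)
 =\frac12\int u^2\Delta^2\phi-\int f\,(2\nabla\phi\cdot\nabla u+u\Delta\phi)
 \le C\Theta\sigma^{-2}+CL^2 .
\]
Hence $\int_{O_{2\sigma}}|\nabla u|^2\le C\Theta/\sigma+C\sigma L^2$. Choose a smooth
$\zeta$ with $\mathbf 1_{O_\sigma}\le\zeta\le\mathbf 1_{O_{2\sigma}}$ and
$|\Delta\zeta|\le C\sigma^{-2}$. Then
\[
 L^2\int\zeta u^2=\int\zeta uf+\int\zeta|\nabla u|^2-\frac12\int u^2\Delta\zeta
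 \le C\sigma L^2+C\Theta/\sigma .
\]
So these radii contribute at most $C+C\Theta/T^2$. A large fixed $T$ now gives
$\Theta\le C$.
\end{proof}

We verify Definition~\ref{def:loc} with $\rho=1+M\operatorname{dist}$,
$R\asymp M$ and $\gamma=\frac12$. Sobolev embedding gives
$\|K_x-K_{x'}\|_2\le M^C\operatorname{dist}(x,x')$, so (L3) holds with $J\le M^C$.
In (L1) and (L2) we may assume $4\le r\le R$ and $s\le r/2$, since the other cases
are trivial. Put $h=r/(4M)\in[1/M,C]$.

Let $\psi$ be an even Schwartz function whose Fourier transform is supported in
$[-1,1]$ and equals one near zero. Set
\[
 p_h=\mathbf 1_{[-M,M]}*\bigl(h\psi(h\,\cdot)\bigr),\qquad
 e_h=\mathbf 1_{[-M,M]}-p_h .
\]
The function $p_h$ is even, and its Fourier transform is supported in $[-h,h]$. By
finite propagation speed \citep{CGT}, the kernel of $p_h(\sqrt{-\Delta})$ vanishes
at distances greater than $h$. We may therefore replace $P$ by
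$e_h(\sqrt{-\Delta})$ in (L1) and (L2). The decay of $\psi$ gives
\begin{equation}\label{eq:eh}
 |e_h(t)|\le C(1+h|t-M|)^{-q-1}\qquad(t\ge0).
\end{equation}
Orthogonality of the $\chi_j$, H\"ormander's bound and Lemma~\ref{lem:ball} now
yield
\begin{align*}
 \|F_{x,r}K_x\|_2^2&\le C\sum_{j\ge0}\frac{(1+j)^{q-1}}{(1+h|j-M|)^{2q+2}}
 \le\frac{CM^{q-1}}h\le\frac{CN}r,\\
 \|F_{x,r}PB_{x,s}\|^2&\le C\sum_{j\ge0}\frac{s/M}{(1+h|j-M|)^{2q+2}}\le\frac{Cs}r .
\end{align*}
In the first line we used $1+j\le CM(1+h|j-M|)$. So the model is localized.

Since $\nu\{\rho(x,\cdot)<2r\}\le C(r/M)^q$, we have
$k_\rho\le C\sum_{r\in\D}r^{(q-1)/2}$. Theorem~\ref{thm:main} gives the stated
bound. On spheres it is classical \citep[Ch.~6]{Reimer} that
\begin{equation}\label{eq:order}
 \Lambda\asymp\sum_{r\in\D}r^{(q-1)/2},
\end{equation}
which gives the relative bound. \qed

\subsection{Proof of Theorem \ref{thm:exact}: Exact rate on spheres}

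Put $\eps=\sqrt{m\ln m/n}\to0$. Bounds on random quantities in this proof hold with
probability tending to one. Section~\ref{sec:manifold} applies with the spectral
cutoff $\bar M=\sqrt{M(M+q-1)}\sim M$. The kernel is real, $N=m$, and
$\lambda\equiv\Lambda\to\infty$. At distance $\theta$ from $x$ it is given by a
Jacobi polynomial,
\begin{equation}\label{eq:jacobi}
 K_x=m\,P_M^{(q/2,\,q/2-1)}(\cos\theta)\big/P_M^{(q/2,\,q/2-1)}(1).
\end{equation}

We use two inequalities of Bernstein. The first says that a polynomial $f$ of
degree $M$ on the sphere is $M\|f\|_\infty$-Lipschitz. The second is the tail bound
for independent sums. It shows that, simultaneously for any $m^{O(1)}$
deterministic functions with $\|f\|_\infty\le m$,
\begin{equation}\label{eq:bern}
 |\xi(f)|\le C\bigl(\eps\|f\|_2/\sqrt m+\eps^2\bigr).
\end{equation}

\step1{Removing the empirical measure}
Let $H_x=\hat K_x-K_x$ and $E_x=m\rho(x,\cdot)^{-(q+1)/2}$. Summing over shells and
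using \eqref{eq:order} gives $\|E_x\|_1\le C\Lambda$. In the same way,
Theorem~\ref{thm:main} with $\delta=1/m$ gives, for all $x$,
\begin{equation}\label{eq:H}
 \|H_x\|_1\le C\eps\Lambda,\qquad
 \int\frac{H_x^2}{E_x}\,d\nu\le C\eps^2\Lambda,\qquad
 \|H_x+(G-P)K_x\|_1\le C\eps^2\Lambda .
\end{equation}
Let $\Gamma$ be a net of mesh $(mn)^{-2}$ and size $m^{O(1)}$. Since
$|\hat K_x(y)|\le2m$, the function $\lambda_n$ is $2mM$-Lipschitz. Hence
$\Lambda_n=\max_\Gamma\lambda_n+o(\eps)$.

For each $x\in\Gamma$, apply \eqref{eq:bern} to $|K_x|$. Also apply
Lemma~\ref{lem:L1} with $g=K_x$, $a=C\eps\Lambda$ and $\delta=1/(m|\Gamma|)$.
Uniformly on $\Gamma$, we obtain
\[
 \lambda_n(x)-\|K_x+H_x\|_1=\xi(|K_x|)+\xi(|K_x+H_x|-|K_x|)
 =O(\eps+\eps^2\Lambda)=o(\eps\Lambda).
\]

\step2{Linearizing the absolute value}
Let $\Omega_x=\{|K_x|\le\sqrt\eps E_x\}$. We first show that
$\int_{\Omega_x}E_x\,d\nu=o(\Lambda)$. Darboux's formula
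\citep[Thm.~8.21.13]{Sz}, applied to \eqref{eq:jacobi}, gives
\[
 |K_x|\ge cE_x\Bigl(\bigl|\cos\bigl((M+\tfrac q2)\theta-\tfrac{(q+1)\pi}4\bigr)\bigr|
 -\frac C{M\sin\theta}\Bigr),\qquad \tfrac1M\le\theta\le\pi-\tfrac1M .
\]
Fix a large $T$. The caps of radius $T/M$ around $\pm x$ contribute $O(T^q)$ to the
integral. Outside them, a point of $\Omega_x$ must make the cosine
$O(\sqrt\eps+1/T)$. This happens on a fraction $O(\sqrt\eps+1/T)$ of each period,
and $E_x\sin^{q-1}\theta$ varies by a bounded factor over a period. So the integral
is at most $CT^q+C(\sqrt\eps+1/T)\Lambda$. As $T$ is arbitrary, it is $o(\Lambda)$.

Let $s_x=\operatorname{sgn}K_x$. Pointwise,
$\bigl||K_x+H_x|-|K_x|-s_xH_x\bigr|\le2|H_x|\mathbf 1_{\{|K_x|\le|H_x|\}}$.
Integrate separately over $\Omega_x$ and its complement. By \eqref{eq:H}, the result
is at most
\[
 2\Bigl(\int\frac{H_x^2}{E_x}\,d\nu\int_{\Omega_x}E_x\,d\nu\Bigr)^{1/2}
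 +\frac2{\sqrt\eps}\int\frac{H_x^2}{E_x}\,d\nu=o(\eps\Lambda).
\]
Finally, $\langle(G-P)K_x,s_x\rangle=\xi(K_x\,Ps_x)$. With Step~1 and the last bound
in \eqref{eq:H}, this gives, uniformly on $\Gamma$,
\begin{equation}\label{eq:linear}
 \lambda_n(x)/\Lambda=1+U(x)+o(\eps),\qquad
 U(x)=-\xi(g_x),\qquad g_x=K_x\,Ps_x/\Lambda .
\end{equation}
Since $|Ps_x|\le\Lambda$, we have $|g_x|\le|K_x|\le m$. By rotation invariance,
$g_x(z)$ is a polynomial of degree at most $2M$ in $x\cdot z$. So $U$ is a
polynomial of degree at most $2M$, and $\max_\Gamma U=\max_\X U+o(\eps)$. It remains
to prove $\max_\X U/\eps\to\sqrt{2\kappa_q}$.

\step3{The variance}
We claim that $\|g_x\|_2^2/m\to\kappa_q$.

The operator $(I+\Delta/\bar M^2)P$ has the multiplier $(1-t^2/\bar M^2)_+$. Repeat
the proof of (L1) in Section~\ref{sec:manifold} with this multiplier in place of the
indicator. At $t+v$, it differs from its polynomial piece at $t\ge0$ by
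$O(|v|/M+v^2/M^2)$, and only if $|v|\ge|t-\bar M|$. All moments of $\psi$ of positive
order vanish, so \eqref{eq:eh} gains the factor $C/(Mh)\le C/r$. The kernel of this
operator therefore has $L^1$-norm at most
$C\sum_{r\in\D}r^{(q-3)/2}=o(\Lambda)$. Consequently
\[
 \|(I+\Delta/\bar M^2)Ps_x\|_\infty=o(\Lambda).
\]

Let $u_M(t)$ be the value of $Ps_x/\Lambda$ at angle $t/M$ from $x$ along a great
circle. It is even, $u_M(0)=1$, and all its derivatives are bounded by one. The last
display says that
\[
 u_M''+\tfrac{q-1}M\cot(t/M)\,u_M'+u_M=o(1)\qquad(0<t<\pi M).
\]
Every subsequential limit is thus a smooth even solution of
$u''+\frac{q-1}tu'+u=0$ with $u(0)=1$. This solution is unique, and it is given by
$u(|y|)=\E e^{iy\cdot v_1}$ for $y\in\mathbb R^q$. So $u_M\to u$ locally uniformly.

Now view the probability measure $K_x^2\,d\nu/m$ in normal coordinates at $x$,
dilated by $M$. These measures are tight by (L1). By the Mehler--Heine formula
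\citep[Thm.~8.1.1]{Sz}, $K_x/m$ converges locally uniformly to a multiple of
$|y|^{-q/2}J_{q/2}(|y|)$, which is a multiple of
$\widehat{\mathbf 1_{\mathbb B}}(y)$. So the measures converge to the probability
measure $\varpi$ with density proportional to $|\widehat{\mathbf 1_{\mathbb B}}|^2$.
By Plancherel's theorem, its characteristic function is
$v\mapsto\operatorname{vol}(\mathbb B\cap(\mathbb B+v))/\operatorname{vol}(\mathbb B)$.
Hence
\[
 \frac{\|g_x\|_2^2}m\to\int u(|y|)^2\,\varpi(dy)
 =\E\int e^{iy\cdot(v_1+v_2)}\,\varpi(dy)=\kappa_q .
\]

\step4{Upper bound on the maximum}
For fixed $y>0$, Bernstein's tail bound and Step~3 give
\[
 \Prob\{|U(x)|>y\eps\}\le
 2\exp\Bigl(-\frac{ny^2\eps^2}{2\|g_x\|_2^2+\frac43my\eps}\Bigr)
 =m^{-y^2/(2\kappa_q)+o(1)} .
\]
Take a net of mesh $1/(M\ln M)$ with $m^{1+o(1)}$ points. Since $U$ has degree at most
$2M$, the maximum of $|U|$ on this net is $(1-o(1))\|U\|_\infty$. A union bound gives
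$\max U\le y\eps$ for every fixed $y>\sqrt{2\kappa_q}$.

\step5{Lower bound on the maximum}
Choose $m^{1-o(1)}$ points $z_j$ such that the caps $\{\rho(z_j,\cdot)<\ln m\}$ are
disjoint. Let $f_j$ be $g_{z_j}$ restricted to its cap. By (L1),
$\|g_{z_j}-f_j\|_2^2\le Cm/\ln m$. Hence $\|f_j\|_2^2/m\to\kappa_q$, and
\eqref{eq:bern} gives $U(z_j)=-\xi(f_j)+o(\eps)$ uniformly in $j$.

Extend the sample to an infinite sequence, and let $n'$ be an independent Poisson
variable with mean $n$. Because the caps are disjoint, the variables
\[
 Y_j=\frac1{n\eps}\Bigl(n\int f_j\,d\nu-\sum_{i\le n'}f_j(x_i)\Bigr)
\]
are independent. They are also identically distributed. We have
$|n'-n|\le\sqrt n\ln m$ and $\|f_j\|_1\le C\ln^qm$. Conditionally on $n'$, apply
Bernstein's tail bound to the indices between $n$ and $n'$. This gives
\[
 \max_j|n\eps Y_j+n\xi(f_j)|
 \le C\bigl(|n'-n|\ln^qm+\sqrt{|n'-n|\,m\ln m}+m\ln m\bigr)=o(n\eps).
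\]

For fixed real $a$, we have $|a\eps f_1/m|\le|a|\eps\to0$. Therefore
\[
 \ln\E e^{aY_1\ln m}
 =n\int\Bigl(e^{-a\eps f_1/m}-1+\frac{a\eps f_1}m\Bigr)d\nu
 =\Bigl(\frac{\kappa_qa^2}2+o(1)\Bigr)\ln m .
\]
The G\"artner--Ellis theorem \citep[Thm.~2.3.6]{DZ}, at speed $\ln m$, yields
$\Prob\{Y_1>y\}\ge m^{-y^2/(2\kappa_q)-o(1)}$ for $y>0$. If
$0<y<\sqrt{2\kappa_q}$, independence gives
\[
 \Prob\{\max_jY_j\le y\}\le\exp\bigl(-m^{1-y^2/(2\kappa_q)-o(1)}\bigr)\to0 .
\]
Together with Step~4, this proves $\max U/\eps\to\sqrt{2\kappa_q}$ in probability.
The theorem follows from \eqref{eq:linear}. \qed

\subsection{Proof of Theorem \ref{thm:tensor}: Tensor products}

In the algebraic case, pass to angles in $[0,\pi]^d$, where $\nu$ is uniform. Let
$D_M$ be the Dirichlet kernel. The univariate reproducing kernels are $D_M(s-t)$ and
$\frac12(D_M(s-t)+D_M(s+t))$ respectively. In both cases $N\asymp m\asymp M^d$,
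$\Lambda=\|D_M\|_1^d\asymp\ln^dm$, and
\[
 |K_y(x)|\le CE(x,y),\qquad E(x,y)=\prod_{i=1}^de(x^{(i)},y^{(i)}),\qquad
 e(s,t)=\frac M{1+M\operatorname{dist}(s,t)} .
\]
Note that $c\le e\le M$, $\int e(s,t)^2dt\le CM$ and $\int e(s,t)\,dt\le C\ln m$.

Write $A(x,y)=\langle AK_y,K_x\rangle$. As tests take $(I,I)$ and the functionals
$A\mapsto A(x,y)/E(x,y)$, with $x,y$ in a grid of mesh $1/(NM)$. Then
$|\mathcal T|\le m^C$ and $\|P\|_*\le C$. By Bernstein's inequality, $A(x,y)$ is
$CNM\|A\|$-Lipschitz. Also $E\ge c$, and $E$ varies by a bounded factor on each grid
cell. So $|A(x,y)|\le C\|A\|_*E(x,y)$ for all $x,y$.

The function $1/e$ satisfies the triangle inequality, which means that
\[
 e(s,u)e(u,t)\le e(s,t)\bigl(e(s,u)+e(u,t)\bigr).
\]
For admissible $A,A'$ it follows that
\[
 |Y_z|=\frac{|A(x,z)A'(z,y)|}{E(x,y)}
 \le C\prod_{i=1}^d\bigl(e(x^{(i)},z^{(i)})+e(z^{(i)},y^{(i)})\bigr).
\]
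The bounds on $e$ now give conditions (a)--(c) of Proposition~\ref{prop:flow} with
$b=C\ln^dm$. Hence $|\hat K_y(x)-K_y(x)|\le C\eta E(x,y)$ for all $x,y$, with
probability at least $1-\delta/2$. Integration gives
$\|\hat K_y-K_y\|_1\le C\eta\Lambda$. An application of \eqref{eq:transfer} with
failure probability $\delta/2$ completes the proof. \qed

\end{document}
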